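# Distances without Likelihoods: Tolerant Testing with Õ(√n) Subcube Queries via Oracle Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Subcube conditioning lets a tester fix some coordinates of an $n$-dimensional distribution and sample the rest. In this model, uniformity can be tested with $\tilde O(\sqrt n)$ queries. Known methods for *estimating* the distance to uniformity need about $n^2$. We close this gap for every fixed accuracy. Let $Q$ be arbitrary, and let $P$ be spectrally independent with bounded marginals, for example uniform. Given only subcube access to both, we estimate their squared Hellinger distance to within $\varepsilon$ using $\tilde O(\sqrt n)\,\mathrm{poly}(1/\varepsilon)$ queries. We estimate their total variation distance using $\tilde O(\sqrt n)\,2^{\tilde O(1/\varepsilon^2)}$ queries. The dependence on $n$ is optimal up to logarithmic factors. The estimator never computes a likelihood ratio. It generates samples by switching at random between the two oracles, and it reweights them using only the squared sizes of the small discrepancies it meets and the values of a few large ones.

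## 1 Introduction

A sampler is rarely exact, so the useful question is how far it is from its target. With independent samples this question is intractable in high dimensions. On a domain of size $N$, testing uniformity takes $\Theta(\sqrt N)$ samples [Pan08], and estimating the distance to uniformity takes $\Theta(N/\log N)$ [VV11]. For strings of length $n$, both are exponential.

Many samplers can also complete a partial assignment. Examples include any-order generative models and samplers for spin systems. This ability is formalized by the subcube oracle [CRS15, BC18], with which Canonne, Chen, Kamath, Levi and Waingarten [CCK+21] test uniformity in $\tilde O(\sqrt n/\varepsilon^2)$ queries. Their tester is only guaranteed to accept an exactly uniform input. For distance estimation, or equivalently tolerant testing, the best published bounds we know are quadratic in $n$ [BCP+24, Ada25], even for a uniform target. This leaves open whether tolerance costs a polynomial factor in the dimension.

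We show that it does not. For every fixed accuracy, $\tilde O(\sqrt n)$ queries suffice to estimate the distance from an arbitrary distribution to the uniform one. The same holds for a broad class of targets with dependent coordinates, and the target need not be known.

Earlier estimators approximate the ratio $Q(x)/P(x)$ at sampled points. This is an obstacle to sublinear bounds. If $Q$ has independent bits with unknown biases $\pm1/\sqrt n$, then $o(n)$ samples say almost nothing about the ratio at a fresh point. We instead estimate the *distribution* of the ratio. When coordinates are revealed in random order, the ratio is a martingale. We cannot observe its value, but we can measure its quadratic variation, and we can tilt its law by mixing the two oracles. These two operations determine the distance.

We make three contributions.

**A filter that bounds relative entropy.** A test with polylogarithmic cost removes part of $Q$ while barely changing its overlap with $P$. What remains has KL divergence $\tilde O(\sqrt n)$ from $P$, whatever $Q$ was.

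**Oracle switching.** After filtering, the difference between the two vectors of conditional marginals moves slowly. We use this to simulate a step-by-step mixture of the two distributions, and to compute its importance weight, with $\tilde O(\sqrt n)$ queries.

**Optimal dependence on the dimension.** We obtain $\tilde O(\sqrt n)$-query estimators for the Hellinger and total variation distances. To our knowledge, these are the first estimators that are sublinear in $n$ and assume nothing about $Q$. The dependence on $1/\varepsilon$ is polynomial for Hellinger distance and exponential for total variation.

### 1.1 Notation

Distributions live on $[m]^n$. A *symbol* is a pair $z=(i,a)\in[n]\times[m]$, with basis vector $e_z$. We identify a string $x$ with $\sum_i e_{(i,x_i)}$. Thus $\|x\|^2=n$, and the mean of a distribution is its vector of marginals.

A *pinning* $\rho$ fixes the values of some coordinates. We write $\mu(\rho)$ for its probability and $\mu_\rho$ for the conditional distribution. A *subcube query* returns a sample from $\mu_\rho$, or $\perp$ if $\mu(\rho)=0$, as in [AFL24]. We write
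$$\mathsf{TV}(P,Q)=1-\sum_x\min(P(x),Q(x)),\qquad \mathsf H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}.$$

**Definition.** For $b\in(0,1]$ and $C\ge1$, a distribution $P$ is *$(b,C)$-regular* if every pinning with $P(\rho)>0$ satisfies two conditions:

- every marginal probability of $P_\rho$ is either $0$ or at least $b$;
- $\mathsf{Cov}(P_\rho)\preceq CI$.

Throughout, $P$ is $(b,C)$-regular and $Q$ is arbitrary. The algorithm knows $b$ and $C$.

One parameter $B\ge\max\{B_0,C,1/b,\log n\}$ controls the accuracy. We write $X\lesssim Y$ for $X\le B^{O(1)}Y$ with an absolute exponent. We assume $n\ge B^{c_0}$. Here $c_0$, and then $B_0$, are large absolute constants. The assumption can be met by appending constant coordinates, at the cost of a factor $B^{O(1)}$ in the final bounds. The horizon $T$ is any integer with
$$n\log(2nB)\le T\le 2n\log(2nB),$$
and all estimates are uniform in this choice. In particular, $2n(1-1/n)^T\le1/B$.

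## 2 Related Work

Bhattacharyya and Chakraborty [BC18] began the systematic study of subcube testing. The uniformity tester of [CCK+21] examines mean vectors after random restrictions, as we do, and Chen and Marcussen [CM24] extend it to hypergrids. Blanca, Chen, Štefankovič and Vigoda [BCŠV23] test identity to rapidly mixing spin systems with a nearly linear number of queries. Adar, Fischer and Levi [AFL24] test equivalence of arbitrary distributions with $\tilde O(n/\varepsilon^2)$ queries. These bounds concern the non-tolerant problems.

Kumar, Meel and Pote [KMP25] gave a distance estimator that is cubic in $n$. Quadratic bounds followed in [BCP+24, Ada25]. These methods estimate individual probabilities, and unlike ours they need no assumption on either distribution. Canonne, Diakonikolas, Kane and Stewart [CDKS17] give a tolerant $O(\sqrt n)$-sample tester when *both* distributions are products and the reference is balanced.

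Our regularity condition combines marginal boundedness with the covariance form of spectral independence [ALO20, CLV21]. It holds for products with bounded marginals. It also holds for standard bounded-degree models, including high-temperature Ising models with bounded fields, the hard-core model below the uniqueness threshold, and colorings with sufficiently many colors.

We use several known techniques. Lemma 1 is a form of the pinning lemma [Mon08, RT12], and Lemma 2 is related to entropic stability [CE22]. Anari, Gao and Rubinstein [AGR24] and Hu, Das, Sadigh and Anari [HDSA25] reuse one prediction over many steps of an exchangeable process and bound the error by a telescoping sum. We apply that argument to the *difference* of two predictions. Our weights are a version of the Hellinger process [JS03], and Algorithm 3 uses Levin's work-investment strategy [Lev85].

## 3 Slow Drift under Random Reveals

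The *reveal process* of $\mu$ draws $x\sim\mu$ and independent uniform indices $i_1,i_2,\ldots\in[n]$. It outputs the symbols $Z_t=(i_t,x_{i_t})$. Let $\mathcal F_t$ be generated by the first $t$ symbols, and let $\rho_t$ be the pinning they define. Write $m_t^\mu$ and $\Sigma_t^\mu$ for the mean and covariance of $\mu_{\rho_t}$, and put $p_t=m_t^P$. We use $\mathbb E_\mu$ for expectation under this process.

The symbols are i.i.d. given $x$, so they are exchangeable. Given $\mathcal F_t$, every future symbol has law $m_t^\mu/n$, and $(m_t^\mu)$ is a martingale. One subcube query therefore generates any number of future steps. The next lemma bounds the covariance by the movement of the mean.

**Lemma 1 (Covariance and movement).** Let $\mu$ be any distribution.

1. If $U=\mathbb E_\mu[\|m^\mu_{t+\ell}-m^\mu_t\|^2\mid\mathcal F_t]$, then $\|\Sigma^\mu_t\|_F\le U+n/\ell$.
2. If a distribution $\nu$ satisfies $\nu\le c\mu$, then $\mathbb E_\nu\sum_{t\ge0}\|\Sigma_t^\mu\|_F^2\le4n^2\log(2c)$.

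A mean vector can move a squared distance of order $n$. The difference between two mean vectors moves much less when the distributions have small relative entropy.

**Lemma 2 (Slow drift).** Let $\nu\ll P$ and $\Delta_t=m_t^\nu-p_t$. For any fixed intervals $[u_j,v_j]\subseteq[0,T]$ with disjoint interiors,
$$\mathbb E_\nu\max_{t\le T}\|\Delta_t\|^2+\sum_j\mathbb E_\nu\|\Delta_{v_j}-\Delta_{u_j}\|^2\lesssim1+\mathsf{KL}(\nu\|P).$$

### 3.1 Reducing the Relative Entropy

The divergence $\mathsf{KL}(Q\|P)$ can be of order $n$, or infinite, even when $\mathsf{TV}(P,Q)$ is small. The following test removes the mass responsible.

> **Algorithm 1: Filter.** Input: a string $x$ and parameters $k,\lambda_0$.
>
> 1. Query $P$ with every coordinate pinned to $x$. Reject if the answer is $\perp$.
> 2. Perform $k$ independent trials:
>    - Draw $t$ uniformly from $\{0,\ldots,T-1\}$, and form $\rho$ by revealing $t$ random symbols of $x$.
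>    - Draw $y,y'\sim P_\rho$ and $x'\sim Q_\rho$ independently.
>    - The trial fails if $x'\ne\perp$ and $\langle x-y,x'-y'\rangle>\lambda_0$.
> 3. Accept if no trial fails.

Let $\phi(x)$ be the acceptance probability, let $\alpha=\mathbb E_Q\phi$, and let $\bar Q=\phi Q/\alpha$.

**Theorem 3 (Filter).** There are $k\lesssim1$ and $\lambda_0\lesssim\sqrt n$, independent of $P$ and $Q$, such that $\mathbb E_P[1-\phi]\le1/B$. If $\alpha\ge1/B$, then also
$$\mathsf{KL}(\bar Q\|P)\lesssim\sqrt n.$$

All three statements are proved in Appendix B.

## 4 Oracle Switching

In this section, assume $\alpha\ge1/B$. Put $q_t=m_t^{\bar Q}$ and $\Delta_t=q_t-p_t$. We consider paths of length $T$ that have positive probability under $P$. If $\bar Q(\rho_t)=0$, we set $\bar Q_{\rho_t}=P_{\rho_t}$ by convention. Define
$$g_t(z)=\frac{\Delta_t(z)}{\max(p_t(z),b)},\qquad r_t=g_t(Z_{t+1})\in[-1,1/b].$$
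The likelihood ratio of the first $t$ symbols is
$$L_t=\bar Q(\rho_t)/P(\rho_t)=\prod_{u<t}(1+r_u).$$

Both distances can be recovered from the moments $\mathbb E_PL_T^\sigma$ with $\operatorname{Re}\sigma=1/2$. Fix such a $\sigma$, and define
$$D_\zeta=\prod_{t<T}(1+\zeta r_t),\qquad W_\sigma(r)=\frac{(1+r)^\sigma}{1+\sigma r},\qquad \Theta_t=\prod_{u<t}W_\sigma(r_u).$$
Then $L_T^\sigma=D_\sigma\Theta_T$. The two factors are handled differently.

For real $s\in[0,1]$, the factor $D_s$ is the density relative to $P$ of a process $M_s$ whose next symbol has law $(p_t+s\Delta_t)/n$. We will *sample* from this process.

The factor $\Theta_T$ has modulus at most one, because $|1+\sigma r|\ge1+r/2\ge\sqrt{1+r}$. Moreover, $W_\sigma(r)\approx e^{-|\sigma|^2r^2/2}$ for small $r$. There is no linear term, so we can *estimate* this factor without knowing the signs of the small increments.

We also use a cutoff at a level $a_0\ge0$:
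$$A_t=\frac1n\sum_{u<t}\|\Delta_u\|^2,\qquad \chi(a)=\min\{1,(a_0+1-a)_+\},\qquad Y_t=\Theta_t\chi(A_t).$$

Algorithm 2 estimates $\mathbb E_{M_s}Y_T$. Its parameters are
$$K=B^{c_1}\sqrt n,\quad \eta=B^{-c_2},\quad\delta=B^{-c_3},\quad \ell=\lfloor\delta n/K\rfloor,\quad \Lambda=2\ell(C/b)^2+K+\frac n\ell+\sqrt{Cn}.$$
The absolute constants $c_1,c_2,c_3,c_0$ are chosen sufficiently large, in that order. We take $T$ to be a multiple of $\ell$ and call $0,\ell,\ldots,T-\ell$ the *checkpoints*.

> **Algorithm 2: Oracle switching.** Input: $s\in[1/4,1/2]$, $\sigma$ and $a_0$.
>
> Start with the empty pinning $\rho$, and set $\hat\Theta=1$ and $\hat A=0$. At each checkpoint:
>
> 1. Compute empirical marginals $\hat p,\hat q$ from $O(\delta^{-2}\log n)$ samples of $P_\rho$ and $\bar Q_\rho$. Set
>    $$\hat g=\frac{\hat q-\hat p}{\max(\hat p,b)},\qquad H=\{z:|\hat q(z)-\hat p(z)|>2\eta\}.$$
> 2. Run Algorithm 3 with $w\equiv1$ to obtain $X$. Run it with $w(z)=b\,\mathbf 1[z\notin H]/\max(\hat p(z),b)$ to obtain $X'$.
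> 3. Draw a fresh $x$ from $\bar Q_\rho$ with probability $s$, and from $P_\rho$ otherwise.
> 4. Reveal $\ell$ random symbols of $x$. For each revealed symbol $z$:
>    - add $z$ to $\rho$, and add $KX/n$ to $\hat A$;
>    - multiply $\hat\Theta$ by $\exp(-|\sigma|^2KX'/(2bn))$;
>    - if $z\in H$, also multiply $\hat\Theta$ by $W_\sigma(\hat g(z))$.
>
> Return $\hat Y=\hat\Theta\,\chi(\hat A)$.

To sample from $\bar Q_\rho$, draw from $Q_\rho$ until Algorithm 1 accepts. If the oracle returns $\perp$, or if $\lceil2B^9\log n\rceil$ attempts all fail, Algorithm 2 aborts and returns $0$.

The last subroutine returns a coin whose bias is close to $K^{-1}\sum_zw(z)\Delta(z)^2$.

> **Algorithm 3: Squared-norm coin.** Input: a pinning $\rho$ and weights $w(z)\in[0,1]$.
>
> 1. Draw $U$ uniformly from $[0,1]$. If $U<n^{-3}$, return $0$.
> 2. Set $N=\lceil48\Lambda/(\delta^2UK)\rceil$.
> 3. Form independent vectors $u,v$, each the average of $N$ independent differences $x-y$ with $x\sim\bar Q_\rho$ and $y\sim P_\rho$. Record whether $\sum_zw(z)u(z)v(z)>UK$.
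> 4. Return the majority of $O(\log n)$ repetitions of step 3.

## 5 Theoretical Guarantees

Our first guarantee concerns a single run. The proofs for this section are in Appendix C.

**Theorem 4 (Correctness of Algorithm 2).** Suppose $\alpha\ge1/B$, $s\in[1/4,1/2]$, $\operatorname{Re}\sigma=1/2$ and $|\sigma|,a_0\le B$. Then Algorithm 2 makes $B^{O(1)}\sqrt n$ queries in expectation. Its output satisfies $|\hat Y|\le1$ and
$$|\mathbb E\hat Y-\mathbb E_{M_s}Y_T|=O(1/B).$$

Taking $s=\sigma=1/2$ gives the Hellinger distance. Extrapolating from real $s$ to complex $\sigma$ gives the total variation distance.

**Theorem 5 (Distance estimation).** Let $P$ be $(b,C)$-regular, let $Q$ be any distribution on $[m]^n$, and let $\varepsilon\in(0,1/2)$. Given subcube access to both, each of the following can be estimated to additive error $\varepsilon$ with probability at least $2/3$:

1. $\mathsf H^2(P,Q)$, using $\sqrt n\cdot\mathrm{poly}(C,1/b,\log n,1/\varepsilon)$ queries;
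2. $\mathsf{TV}(P,Q)$, using $\sqrt n\cdot\mathrm{poly}(C,\log n)\cdot\exp\big(O(b^{-1}\varepsilon^{-2}\log^2(1/\varepsilon))\big)$ queries.

**Optimality in the dimension.** The uniform distribution on the hypercube is $(1/2,1)$-regular. Testing identity to it requires $\Omega(\sqrt n/\varepsilon^2)$ samples, even for product inputs [CDKS17]. Conditioning does not help on such inputs [BC18]. Hence, for every sufficiently small fixed $\varepsilon$, estimating either distance to uniformity has query complexity $\tilde\Theta(\sqrt n)$.

**Tolerant testing.** For fixed $b,C$ and any fixed $0\le\varepsilon_1<\varepsilon_2\le1$, part 2 distinguishes $\mathsf{TV}\le\varepsilon_1$ from $\mathsf{TV}\ge\varepsilon_2$ with $\tilde O(\sqrt n)$ queries. Since $\mathsf{TV}^2/2\le\mathsf H^2\le\mathsf{TV}$, part 1 gives polynomial dependence on $1/\varepsilon_2$ whenever $\varepsilon_1\le\varepsilon_2^2/4$.

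**The assumptions on the target.** Some lower bound on the marginals is necessary. Without one, tolerant testing requires $\Omega(n/\log n)$ samples even when both distributions are products [CDKS17]. We do not know whether the covariance condition is necessary.

## 6 Conclusion and Future Work

For regular targets and fixed accuracy, distance estimation with subcube queries has the same $\sqrt n$ dependence on the dimension as uniformity testing, up to logarithms. We have not optimized the polynomial factors, and they are large. Two questions remain. Can total variation be estimated with $\tilde O(\sqrt n)\,\mathrm{poly}(1/\varepsilon)$ queries? Do bounded marginals alone suffice?

## References

- [Ada25] T. Adar. Tight simulation of a distribution using conditional samples. Preprint, 2025.
- [AFL24] T. Adar, E. Fischer, A. Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. arXiv:2408.02347.
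- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC 2024.
- [ALO20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.
- [BC18] R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. ACM Trans. Comput. Theory, 2018.
- [BCP+24] R. Bhattacharyya, S. Chakraborty, Y. Pote, U. Sarkar, S. Sen. Testing self-reducible samplers. AAAI 2024.
- [BCŠV23] A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. COLT 2023.
- [CCK+21] C. Canonne, X. Chen, G. Kamath, A. Levi, E. Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. SODA 2021.
- [CDKS17] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. COLT 2017.
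- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
- [CLV21] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.
- [CM24] X. Chen, C. Marcussen. Uniformity testing over hypergrids with subcube conditioning. SODA 2024.
- [CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. SIAM J. Comput., 2015.
- [HDSA25] H. Hu, A. Das, D. Sadigh, N. Anari. Diffusion models are secretly exchangeable: parallelizing DDPMs via autospeculation. ICML 2025.
- [JS03] J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
- [KMP25] G. Kumar, K. Meel, Y. Pote. Distance estimation for high-dimensional discrete distributions. AISTATS 2025.
- [Lev85] L. Levin. One-way functions and pseudorandom generators. STOC 1985.
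- [Mon08] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [VV11] G. Valiant, P. Valiant. The power of linear estimators. FOCS 2011.

## Appendix A: Mathematical Preliminaries

The infinite reveal sequence determines $x$ almost surely. The chain rule therefore gives
$$\mathsf{KL}(\nu\|\mu)=\sum_{t\ge0}\mathbb E_\nu\mathsf{KL}(m_t^\nu/n\,\|\,m_t^\mu/n).$$
Applying Pinsker's inequality to each coordinate yields
$$\frac1n\sum_{t\ge0}\mathbb E_\nu\|m_t^\nu-m_t^\mu\|^2\le2\,\mathsf{KL}(\nu\|\mu).\tag{1}$$

Only unrevealed coordinates contribute to $\|m_t^\nu-m_t^\mu\|^2$, and each contributes at most $2$. Its expectation is thus at most $2n(1-1/n)^t$. If $\nu\ll P$, bounding KL by $\chi^2$ shows that each term of the chain rule is at most $\mathbb E_\nu\|m_t^\nu-p_t\|^2/(bn)$. Discarding the terms with $t\ge T$ gives
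$$\frac1n\sum_{t<T}\mathbb E_\nu\|m_t^\nu-p_t\|^2\ge b\,\mathsf{KL}(\nu\|P)-1.\tag{2}$$

**Lemma 6 (Extrapolation).** Let $\Phi$ be entire, with $|\Phi(\zeta)|\le e^{a|\zeta|^2}$. Let $\pi_0,\ldots,\pi_d$ be the Lagrange basis for the nodes $s_j=\frac14+\frac j{4d}$. If $R\ge1$ and $|\sigma|\le R$, then
$$\Big|\Phi(\sigma)-\sum_j\pi_j(\sigma)\Phi(s_j)\Big|\le e^{64aR^2-d},\qquad\sum_j|\pi_j(\sigma)|\le(16eR)^d.$$

*Proof.* By Hermite's formula, the error equals
$$\frac1{2\pi i}\oint_{|\zeta|=8R}\frac{\Phi(\zeta)}{\zeta-\sigma}\prod_j\frac{\sigma-s_j}{\zeta-s_j}\,d\zeta.$$
Its modulus is at most $\frac87e^{64aR^2}(2/7)^{d+1}$. For the second bound, sum $|\pi_j(\sigma)|\le(8Rd)^d/(j!(d-j)!)$ over $j$ and use $d!\ge(d/e)^d$. ∎

## Appendix B: Properties of the Reveal Process

### B.1 Proof of Lemma 1

Condition on $\mathcal F_t$, and write $m,\Sigma$ for the current mean and covariance. Put $\hat x=\frac n\ell\sum_{u=1}^\ell e_{Z_{t+u}}$. Given $x$, this vector has mean $x$ and covariance at most $(n/\ell)I$. Hence $\mathsf{Cov}(\hat x)\preceq\Sigma+(n/\ell)I$. Conditioning first on $x$ and then on $\mathcal F_{t+\ell}$ gives
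$$\|\Sigma\|_F^2=\mathbb E\langle x-m,\Sigma(\hat x-m)\rangle=\mathbb E\langle m^\mu_{t+\ell}-m,\Sigma(\hat x-m)\rangle\le\sqrt U\,\|\Sigma\|_F\sqrt{\|\Sigma\|_F+n/\ell}.$$
Thus $\|\Sigma\|_F^2\le U(\|\Sigma\|_F+n/\ell)$, which implies part 1.

For part 2, take $\ell=1$ and use $\|\Sigma\|_F\le\operatorname{tr}\Sigma\le n$ to get $\|\Sigma\|_F^2\le2nU$. Let $\xi_t=\|\Sigma^\mu_t\|_F^2/n^2$ and $S=\sum_t\xi_t$. Orthogonality of martingale increments gives
$$\mathbb E_\mu\Big[\sum_{u\ge t}\xi_u\,\Big|\,\mathcal F_t\Big]\le2.$$
Expand $S^j$, order the indices, and condition successively. This gives $\mathbb E_\mu S^j\le j!\,2^j$, so $\mathbb E_\mu e^{S/4}\le2$. By Jensen's inequality, $\mathbb E_\nu S\le4\log\mathbb E_\nu e^{S/4}\le4\log(2c)$. ∎

### B.2 Proof of Lemma 2

Put $\kappa=C/b$. Bayes' rule gives
$$p_{t+1}-p_t=\frac{\Sigma_t^Pe_{Z_{t+1}}}{p_t(Z_{t+1})},\qquad\text{so}\qquad\|p_{t+1}-p_t\|\le\kappa.\tag{3}$$
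This increment has conditional mean zero under $P$. Under $\nu$, its conditional mean is therefore $d_t=\Sigma_t^Pg_t/n$, where $g_t=\Delta_t/\max(p_t,b)$. In particular, $\|d_t\|\le\kappa\|\Delta_t\|/n$.

Let $G=\sum_{t<T}\|d_t\|$. By Cauchy–Schwarz and (1),
$$\mathbb E_\nu G^2\le2\kappa^2(T/n)\,\mathsf{KL}(\nu\|P).$$
The process $N_t=\Delta_t+\sum_{u<t}d_u$ is a martingale under $\nu$. Since $\mathbb E_\nu\|\Delta_T\|^2\le1$, we have
$$\mathbb E_\nu\|N_T\|^2\le V:=2+2\,\mathbb E_\nu G^2\lesssim1+\mathsf{KL}(\nu\|P).$$
Doob's inequality gives $\mathbb E_\nu\max_t\|\Delta_t\|^2\le8V+2\mathbb E_\nu G^2$. Orthogonality bounds the sum over intervals by $2V+2\mathbb E_\nu G^2$. ∎

### B.3 Proof of Theorem 3

Let $\beta(x)$ be the probability that one trial fails. Then $\phi=(1-\beta)^k$ on the support of $P$, and $\phi=0$ elsewhere. Write $J=\langle x-y,x'-y'\rangle$, with $J=0$ if $x'=\perp$. Set $\lambda_0=\sqrt{4BCnk}$. We choose $k$ in the last step.

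**Samples from $P$ pass.** Let $x\sim P$. Given $\rho$, the strings $x,y$ are independent samples of $P_\rho$, and they are independent of $x'-y'$. Since $\|x'-y'\|^2\le2n$, regularity gives $\mathbb EJ^2\le4Cn$. Hence
$$\mathbb E_P[1-\phi]\le4Cnk/\lambda_0^2=1/B.$$

**Samples with a large likelihood ratio are detected.** Put $\lambda_1=8T\lambda_0/(bn)$, and fix $\lambda\ge\lambda_1$. Note that $\lambda\ge\sqrt n$. Let $S$ be any set with $Q(S)\ge1/n$ on which
$$\lambda\le\log(Q/P)<2\lambda,$$
and let $\nu=Q(\cdot\mid S)$. We claim that $\mathbb E_\nu\beta\ge\beta_0$ for some $\beta_0=B^{-O(1)}$ that does not depend on $k$, $\lambda$ or $S$.

Run one trial on $x\sim\nu$. The expectations below include the uniform choice of $t$. Write $\Delta=m_t^\nu-p_t$ and $e=m_t^Q-m_t^\nu$. Since $\nu\le nQ$, inequality (1) gives
$$\mathbb E\|e\|^2\le(2n/T)\log n.$$
Given $\rho$, the vectors $u=x-y$ and $v=x'-y'$ are independent, with means $\Delta$ and $\Delta+e$. Also $\mathsf{KL}(\nu\|P)\ge\lambda$. By (2),
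$$\mathbb EJ\ge\tfrac12\mathbb E\|\Delta\|^2-\tfrac12\mathbb E\|e\|^2\ge\frac n{2T}(b\lambda-1-2\log n)\ge\frac{bn\lambda}{4T}\ge2\lambda_0.\tag{4}$$

For the second moment, we have $\mathbb E[J^2\mid\rho]=\langle\mathbb E[uu^\top\mid\rho],\mathbb E[vv^\top\mid\rho]\rangle$. It follows that
$$\mathbb EJ^2=O\Big(\mathbb E\big[\|\Sigma_t^P\|_F^2+\|\Sigma_t^\nu\|_F^2+\|\Sigma_t^Q\|_F^2+\|e\|^4+\|\Delta\|^4\big]\Big).$$
The first term is at most $Cn$. The next two are $O(n\log n)$ by Lemma 1, part 2. The fourth is $O(n\log n)$ because $\|e\|^2\le2n$.

For the last term, observe that $P_\rho$ is itself regular. Lemma 2, applied to $(\nu_\rho,P_\rho)$ at time zero, gives
$$\|\Delta\|^2\lesssim1+\mathsf{KL}(\nu_\rho\|P_\rho)\le1+2\lambda+\log n+\log_+\frac{P(\rho)}{\nu(\rho)}.$$
The ratio $P(\rho)/\nu(\rho)$ has expectation at most $1$, so the positive part of its logarithm has second moment at most $2$. Altogether, $\mathbb EJ^2\lesssim\lambda^2$.

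By (4) and Cauchy–Schwarz,
$$\mathbb EJ\le\tfrac12\mathbb EJ+\sqrt{\mathbb EJ^2\cdot\Pr(J>\lambda_0)}.$$
Therefore $\Pr(J>\lambda_0)\ge(\mathbb EJ)^2/(4\mathbb EJ^2)\ge B^{-O(1)}$, which proves the claim.

**Bounding the relative entropy.** Consider the level set $\{\lambda\le\log(Q/P)<2\lambda\}$. Its points with $\beta<\beta_0$ have total $Q$-mass less than $1/n$, since otherwise they would form a set $S$ contradicting the claim. Choose $k=\lceil\beta_0^{-1}\log n\rceil$. Every other point of the level set then has $\phi\le1/n$. So the level set has $\phi Q$-mass at most $2/n$.

On the support of $P$ we have $P(x)\ge b^n$, and hence $\log(Q/P)\le n\log(1/b)$. Summing over the levels $\lambda=2^j\lambda_1$ up to this bound gives
$$\mathsf{KL}(\bar Q\|P)\le\log\frac1\alpha+\lambda_1+\frac{8\log(1/b)}\alpha\lesssim\sqrt n.\qquad∎$$

## Appendix C: Theoretical Guarantees for Oracle Switching

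### C.1 Correctness of Algorithm 3

**Lemma 7.** Algorithm 3 uses $O(\log^2n)\,(1+\Lambda/(\delta^2K))$ samples in expectation. Suppose the mean difference $\Delta$ of $\bar Q_\rho$ and $P_\rho$ satisfies $\|\Delta\|^2\le K$, and suppose $\|\mathsf{Cov}(\bar Q_\rho)\|_F+\|\mathsf{Cov}(P_\rho)\|_F\le\Lambda$. Then, with $d=\sum_zw(z)\Delta(z)^2$, the output $X$ satisfies
$$|\mathbb EX-d/K|\le2\delta d/K+2n^{-3}.$$

*Proof.* The sample bound follows by integrating $1/U$ over $[n^{-3},1]$.

Given $U$, the statistic in step 3 has mean $d$ and variance at most
$$2d\Lambda/N+\Lambda^2/N^2\le\delta^2\max(d,UK)^2/16.$$
If $|UK-d|>\delta d$, then $|UK-d|\ge\delta\max(d,UK)/2$. By Chebyshev's inequality, each repetition then reports $\mathbf 1[UK<d]$ with probability at least $3/4$. The majority is wrong with probability at most $n^{-3}$. The remaining values of $U$ have total probability at most $2\delta d/K+n^{-3}$. ∎

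### C.2 Proof of Theorem 4

Once $c_1,c_2,c_3$ are fixed, there are $T/\ell\le B^{O(1)}\sqrt n$ checkpoints, and $\Lambda/K\le B^{O(1)}$. By Lemma 7, a run requests $B^{O(1)}\sqrt n$ samples in expectation. This is at most $n$ when $c_0$ is large. Each sample costs $B^{O(1)}$ queries, which proves the query bound. Every factor of $\hat Y$ has modulus at most one.

It remains to bound the bias. In this proof, the exponents hidden by $\lesssim$ do not depend on $c_2$ or $c_3$. We write $\bar p_t,\bar\Delta_t,\bar g_t$ for the values at the last checkpoint at or before time $t$, and $\bar r_t=\bar g_t(Z_{t+1})$. Recall that $\ell K/n\le\delta$ and $\kappa=C/b$.

**Step 1: a stopping time.** Let $a(\rho)=\mathbb E_{Q_\rho}\phi$, with $a(\rho)=0$ if $Q(\rho)=0$. Call a time $t<T$ *bad* if any of the following holds:

1. $\|\Delta_t\|^2>K$;
2. $\sum_{u\le t}\|\Delta_u-\bar\Delta_u\|^2>\ell K$;
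3. $t$ is a checkpoint and $\|\Sigma_t^{\bar Q}\|_F+\|\Sigma_t^P\|_F>\Lambda$;
4. $a(\rho_t)<B^{-9}$.

For $c_1$ large, each condition occurs at some time with $\bar Q$-probability at most $B^{-8}$.

- Condition 1 is handled by Theorem 3, Lemma 2 and Markov's inequality.
- Condition 2 is handled in the same way, applying Lemma 2 separately to each residue of $u$ modulo $\ell$.
- For condition 3, orthogonality and (3) give
  $$\mathbb E_{\bar Q}[\|q_{t+\ell}-q_t\|^2\mid\mathcal F_t]\le2\ell\kappa^2+2\sum_{u=t}^{t+\ell-1}\mathbb E_{\bar Q}[\|\Delta_{u+1}-\Delta_u\|^2\mid\mathcal F_t].$$
  Summed over all checkpoints, the last term has expectation $\lesssim\sqrt n$. With the required probability it is therefore at most $K$ at every checkpoint. Now apply Lemma 1, part 1, and $\|\Sigma_t^P\|_F\le\sqrt{Cn}$.
- For condition 4, the path density of $\bar Q$ relative to $Q$ is $a(\rho_t)/\alpha$. At the first time the condition holds, this density is at most $B^{-8}$.

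Let $\tau$ be the first time $t<T$ that is bad or has $A_t\ge a_0+1$. Put $\tau=T$ if there is no such time. On every path,
$$\frac1n\sum_{t<\tau}\|\Delta_t-\bar\Delta_t\|^2\le\delta,\qquad A_\tau\lesssim1,\qquad\bar A:=\frac\ell n\sum_{\text{checkpoints }t<\tau}\|\Delta_t\|^2\le2A_\tau+3\delta\lesssim1.\tag{5}$$

Next we show that stopping early loses little weight. For $r>-1$, the function $s\mapsto-\log W_s(r)$ is concave on $[0,1]$ and vanishes at both ends. Hence $|W_\sigma|^2\le W_{1/2}^2\le W_s$, and this also holds at $r=-1$.

Let $\mathcal B$ be the event that $\tau<T$ and $\tau$ is bad. By Jensen's inequality,
$$\mathbb E_{M_s}[|\Theta_\tau|^2\mathbf 1_{\mathcal B}]\le\mathbb E_P[L_\tau^s\mathbf 1_{\mathcal B}]\le\bar Q(\mathcal B)^s=O(B^{-2}).$$
If $\tau<T$ and $\mathcal B$ does not hold, then $Y_\tau=0$. Therefore
$$\mathbb E_{M_s}\big[|Y_\tau|\mathbf 1[\tau<T]\big]=O(1/B).\tag{6}$$

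**Step 2: switching simulates $M_s$.** Consider an *ideal run* with two changes. It samples $\bar Q_\rho$ without aborting. It also replaces $\hat p,\hat q$ by the true marginals whenever some entry has error greater than $\delta$.

Before time $\tau$, each requested sample causes an abort with probability at most $n^{-2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each coordinate, each checkpoint causes a replacement with probability at most $n^{-2}$. So the real and ideal runs can be coupled to agree on their first $\tau$ steps, except with probability $O(1/n)$.

Let $R_s$ be the law of the ideal path. Its next symbol has law $(p_t+s_t\Delta_t)/n$. Here $s_t$ is the posterior probability, given $\mathcal F_t$, that the current block is drawn from $\bar Q$. Within each block, $s_t$ is a martingale starting at $s$. For $t<\tau$, its conditional variance per step is
$$\frac1n\sum_z\frac{s_t^2(1-s_t)^2\Delta_t(z)^2}{p_t(z)+s_t\Delta_t(z)}\le\frac{\|\Delta_t\|^2}{bn}\le\frac K{bn},$$
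where we used $p_t+s_t\Delta_t\ge(1-s_t)p_t$. Conditioned on the history at the start of the block, $(s_t-s)^2\mathbf 1[t<\tau]$ thus has mean at most $\delta/b$.

We have $p_t+s\Delta_t\ge p_t/2$. The chain rule and the $\chi^2$ bound give, for the stopped paths,
$$\mathsf{KL}(R_s^\tau\|M_s^\tau)\le\frac2{bn}\mathbb E_{R_s}\sum_{t<\tau}(s_t-s)^2\|\Delta_t\|^2\le\frac4b\Big(\delta+\frac\delta b\,\mathbb E_{R_s}\bar A\Big)\lesssim\delta.\tag{7}$$
The second inequality uses $\|\Delta_t\|^2\le2\|\Delta_t-\bar\Delta_t\|^2+2\|\bar\Delta_t\|^2$ and (5).

Given the path, the data $(\hat p,\hat q,X,X')$ at different checkpoints are independent. Their laws depend only on the pinnings at those checkpoints. We can therefore attach such data to a path drawn from $M_s$ without increasing the distance in (7). In Steps 3 and 4, expectations refer to this experiment.

**Step 3: checkpoint values remain accurate.** Fix a symbol $z$ and a time $t<\tau$. By (3), the increment $p_{t+1}(z)-p_t(z)$ has conditional mean $s(\Sigma_t^Pg_t)(z)/n$, whose modulus is at most $\kappa\sqrt K/n$.

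Every symbol has probability at most $1/n$ of being next, and every row of $\Sigma_t^P$ has norm at most $C$. So the conditional second moment of this increment is at most $\kappa^2/n$. Conditioned on the history at the start of the block, it follows that $(p_t(z)-\bar p_t(z))^2\mathbf 1[t<\tau]$ has mean at most
$$2\kappa^2\ell/n+2\kappa^2K\ell^2/n^2\lesssim\delta.$$
Together with (5), this gives
$$\frac1n\mathbb E\sum_{t<\tau}\sum_z\Big[(\Delta_t(z)-\bar\Delta_t(z))^2+\bar\Delta_t(z)^2(p_t(z)-\bar p_t(z))^2\Big]\lesssim\delta.\tag{8}$$
Entrywise, $|g_t-\bar g_t|\le|\Delta_t-\bar\Delta_t|/b+|\bar\Delta_t||p_t-\bar p_t|/b^2$. Hence
$$\mathbb E\sum_{t<\tau}(r_t-\bar r_t)^2\lesssim\delta,\qquad\mathbb E\sum_{t<\tau}(r_t^2+\bar r_t^2)\lesssim1.\tag{9}$$

**Step 4: the weight is estimated accurately.** For $r,r'\in[-1,1/b]$,
$$|W_\sigma(r)-W_\sigma(r')|\lesssim|r-r'|^{1/2},\qquad\big|W_\sigma(r)-e^{-|\sigma|^2r^2/2}\big|\lesssim|r|^3.\tag{10}$$
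The first bound follows from $|1+\sigma r|\ge1/2$ and $|\frac d{du}u^\sigma|=|\sigma|u^{-1/2}$. For $|r|\le1/(4|\sigma|)$, the second follows from Taylor expansion and $\sigma^2-\sigma=-|\sigma|^2$. For larger $|r|$, it holds because both terms have modulus at most one.

We compare products using $|\prod u_j-\prod v_j|\le\sum|u_j-v_j|$, which is valid in the unit disc. Call a step $t<\tau$ *heavy* if $Z_{t+1}$ lies in the current set $H$, and *light* otherwise. Since $2\delta\le\eta$, symbols in $H$ have $|\bar\Delta_t|\ge\eta$, and all others have $|\bar\Delta_t|\le3\eta$.

*Heavy steps.* Their expected number is at most $\mathbb E\bar A/\eta^2\lesssim\eta^{-2}$. We have $|\hat g-\bar g_t|\lesssim\delta$ entrywise. Also $|u|^{1/2}\le\delta^{1/6}+u^2\delta^{-1/2}$ for every real $u$. By (9) and (10),
$$\mathbb E\sum_{t\text{ heavy}}|W_\sigma(r_t)-W_\sigma(\hat g(Z_{t+1}))|\lesssim\delta^{1/6}\eta^{-2}.$$

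*Light steps.* On these steps, $|r_t|^3\lesssim\eta\bar r_t^2+(r_t-\bar r_t)^2$. By (9) and (10), their product differs from $e^{-|\sigma|^2S_0/2}$ by $\lesssim\eta+\delta$ in expected modulus, where $S_0=\sum_{t\text{ light}}r_t^2$.

The algorithm uses $\hat S=\frac K{bn}\sum_{t<\tau}X'$ in place of $S_0$. Here and below, $X'$, $H$ and $w$ belong to the block containing $t$, and $w$ is the weight used for $X'$. We pass from $S_0$ to $\hat S$ in five comparisons.

1. Let $S_1=\sum_{t\text{ light}}\bar r_t^2$. Cauchy–Schwarz and (9) give $\mathbb E|S_0-S_1|\lesssim\sqrt\delta$.

2. Let $S_2=\frac1n\sum_{t<\tau}\sum_{z\notin H}(p_t+s\Delta_t)(z)\,\bar g_t(z)^2$. This is the compensator of $S_1$, so
   $$\mathbb E(S_1-S_2)^2\le\mathbb E\sum_{t\text{ light}}\bar r_t^4\lesssim\eta^2.$$

3. Let $S_3=\frac1n\sum_{t<\tau}\sum_{z\notin H}\bar p_t(z)\bar g_t(z)^2$. Outside $H$,
   $$|p_t+s\Delta_t-\bar p_t|\le|p_t-\bar p_t|+|\Delta_t-\bar\Delta_t|+3\eta.$$
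   Cauchy–Schwarz, (5) and (8) give $\mathbb E|S_2-S_3|\lesssim\sqrt\delta+\eta$.

4. Let $S_4=\frac1{bn}\sum_{t<\tau}\sum_zw(z)\bar\Delta_t(z)^2$. Since $\hat p$ has entrywise error at most $\delta$, we have $|S_3-S_4|\le\delta\bar A/b^2\lesssim\delta$.

5. Completing the last block changes each of $S_4$ and $\hat S$ by at most $\delta/b$. Lemma 7 applies at every checkpoint before $\tau$, so the coins have total bias $\lesssim\delta$. Each coin contributes at most $\delta/b$, and their total expected contribution is $\lesssim1$. Their centered sum is thus a martingale with variance $\lesssim\delta$. Hence $\mathbb E|S_4-\hat S|\lesssim\sqrt\delta$.

The argument in item 5, together with (5), also gives $\mathbb E|\hat A_\tau-A_\tau|\lesssim\sqrt\delta$. The function $\chi$ is 1-Lipschitz. Writing $\hat Y_\tau=\hat\Theta_\tau\chi(\hat A_\tau)$ for the algorithm's value after $\tau$ steps, we obtain
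$$\mathbb E_{M_s}|\hat Y_\tau-Y_\tau|\lesssim\eta+\delta^{1/6}\eta^{-2}.\tag{11}$$

**Step 5: conclusion.** Choose $c_2$ and then $c_3$ so that (11) is at most $1/B$ and (7) is at most $1/B^2$.

Both $|Y_t|$ and $|\hat Y_t|$ are nonincreasing in $t$, including when the algorithm aborts. Therefore
$$|Y_T-Y_\tau|\le2|Y_\tau|\mathbf 1[\tau<T],\qquad|\hat Y-\hat Y_\tau|\le2|\hat Y_\tau|\mathbf 1[\tau<T].$$
By Step 2 and Pinsker's inequality, the real run and the $M_s$ experiment are within total variation $O(1/B)$ up to time $\tau$. Combining this with (6) and (11) gives $|\mathbb E\hat Y-\mathbb E_{M_s}Y_T|=O(1/B)$. ∎

### C.3 Proof of Theorem 5

It suffices to achieve error $O(\varepsilon)$ and then rescale $\varepsilon$. Take $a_0=8\log(1/\varepsilon)$ and $B\ge\varepsilon^{-2}$.

**Filtering preserves both distances.** We have $\min(P,\phi Q)\ge\phi\min(P,Q)$ and $1-\sqrt\phi\le\sqrt{1-\phi}$. Theorem 3 and Cauchy–Schwarz give
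$$0\le\sum_x\big(\min(P,Q)-\min(P,\phi Q)\big)\le\frac1B,\qquad0\le\sum_x\big(\sqrt{PQ}-\sqrt{P\phi Q}\big)\le\frac1{\sqrt B}.\tag{12}$$

Using $O(B^2)$ calls to the filter, compute $\hat\alpha\in[0,1]$ such that $|\hat\alpha-\alpha|\le1/B$ with probability at least $0.99$. If $\hat\alpha<2/B$, both distances are $1-O(\varepsilon)$ by (12), and we output $1$. Otherwise $\alpha\ge1/B$, and Theorem 4 applies.

**From paths to moments.** For $\operatorname{Re}\sigma=1/2$, define
$$F(\sigma)=\sum_xP(x)^{1-\sigma}\bar Q(x)^\sigma,\qquad\Phi_\sigma(\zeta)=\mathbb E_P[D_\zeta Y_T].$$
Then $\Phi_\sigma(s)=\mathbb E_{M_s}Y_T$ for $s\in[1/4,1/2]$, and $\Phi_\sigma(\sigma)=\mathbb E_P[L_T^\sigma\chi(A_T)]$.

If every coordinate has been revealed by time $T$, then $L_T=\bar Q(x)/P(x)$. The complementary event depends only on the indices and has probability at most $1/B$. Conditioned on the indices, $\sqrt{L_T}$ has mean at most one. Thus $|\mathbb E_PL_T^\sigma-F(\sigma)|\le2/B$.

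To remove the cutoff, note that
$$\mathbb E_P[\sqrt{1+r_t}\mid\mathcal F_t]=1-\frac1{2n}\sum_z\Big(\sqrt{p_t(z)}-\sqrt{q_t(z)}\Big)^2\le e^{-\|\Delta_t\|^2/(8n)}.$$
Hence $\mathbb E_P[\sqrt{L_T}\,e^{A_T/8}]\le1$, and
$$|\Phi_\sigma(\sigma)-F(\sigma)|\le e^{-a_0/8}+2/B=O(\varepsilon).\tag{13}$$

**Hellinger distance.** By (12),
$$1-\mathsf H^2(P,Q)=\sqrt{\hat\alpha}\,F(1/2)+O(\varepsilon).$$
Average $O(\varepsilon^{-2})$ runs of Algorithm 2 with $s=\sigma=1/2$. By Theorem 4, (13) and Chebyshev's inequality, the average is within $O(\varepsilon)$ of $F(1/2)$ with probability at least $0.99$.

**Total variation distance.** Let $\omega$ be Cauchy distributed with scale $1/2$, so that $\mathbb Ee^{i\omega v}=e^{-|v|/2}$. Put $\sigma=\frac12+i\omega$. Then $\mathbb E_\omega u^\sigma=\min(1,u)$ for all $u\ge0$.

The sum $\sum_x\min(P,\alpha\bar Q)$ is 1-Lipschitz in $\alpha$. Also $|F(\sigma)|\le1$ and $\Pr(|\omega|>1/\varepsilon)\le\varepsilon$. So (12) gives
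$$1-\mathsf{TV}(P,Q)=\mathbb E_\omega\big[\hat\alpha^\sigma F(\sigma)\mathbf 1[|\omega|\le1/\varepsilon]\big]+O(\varepsilon).\tag{14}$$

We reach complex $\sigma$ by extrapolation. Under $P$, the variable $r_t$ has conditional mean zero, so
$$\mathbb E_P[|1+\zeta r_t|^2\mid\mathcal F_t]\le\exp\big(|\zeta|^2\|\Delta_t\|^2/(bn)\big).$$
Hence $\mathbb E_P[|D_\zeta|^2e^{-|\zeta|^2A_T/b}]\le1$. Since $|Y_T|\le\mathbf 1[A_T\le a_0+1]$, the polynomial $\Phi_\sigma$ satisfies
$$|\Phi_\sigma(\zeta)|\le e^{a|\zeta|^2},\qquad a=\frac{a_0+1}{2b}.$$

Apply Lemma 6 with $R=2/\varepsilon$ and $d=\lceil64aR^2+\log(1/\varepsilon)\rceil$. The extrapolation error is at most $\varepsilon$. The coefficients have total modulus at most
$$\Gamma=(16eR)^d=\exp\big(O(b^{-1}\varepsilon^{-2}\log^2(1/\varepsilon))\big).$$
For this part of the theorem, we take $B\ge\Gamma/\varepsilon$ from the outset.

One trial of the estimator draws $\omega$ and returns $0$ if $|\omega|>1/\varepsilon$. Otherwise it runs Algorithm 2 once at each node $s_j$, obtaining $\hat Y^{(j)}$, and returns
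$$\operatorname{Re}\Big(\hat\alpha^\sigma\sum_{j=0}^d\pi_j(\sigma)\hat Y^{(j)}\Big).$$
This value has modulus at most $\Gamma$. By Theorem 4, (13) and (14), its mean is $1-\mathsf{TV}(P,Q)+O(\varepsilon)$. Averaging $O(\Gamma^2/\varepsilon^2)$ trials gives error $O(\varepsilon)$ with probability at least $0.99$.

In both parts, the expected number of queries is $B^{O(1)}\sqrt n$. Stopping at ten times this bound gives a worst-case query bound and adds at most $0.1$ to the failure probability. ∎
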